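# On the Efficiency of Incentive Compatible Ascending Auctions for Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much surplus an ascending auction can guarantee when $n$ bidders have arbitrary monotone valuations for $m$ objects. The auction may use personalized bundle prices and any number of rounds. Prices are non-negative, leaving is free, and winners pay their final prices.

Suppose sincere bidding must be an ex post equilibrium for every realization of the auctioneer's randomization. Then the best guaranteed fraction of the efficient surplus is $\min\{n,\sqrt m\}^{-1+o(1)}$. Up to a subpolynomial factor, nothing improves on auctioning a single lot and posting a uniform price. The bound persists if the auctioneer may forgive any fixed proportion, less than one, of the final prices.

The conclusion changes if sincere bidding need only be optimal in expectation over concealed random draws. We construct such an auction that guarantees an expected fraction $1/(6\sqrt n)$. If each bidder also declares her value for the set of all objects, we obtain $\Omega(1/\log^2 n)$, although such declarations leave the impossibility result intact.

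**Keywords:** ascending auctions, combinatorial auctions, Vickrey auctions, complements, incentive compatibility, randomization

## 1 Introduction

The English auction has three attractive properties. It assigns the object efficiently, it rewards sincere bidding, and it does so through rising prices that the winner actually pays. A long line of work has tried to retain these properties when several different objects are for sale.

De Vries, Schummer, and Vohra (2007) show how far personalized bundle prices take this program. Their primal-dual auction is efficient under sincere bidding for all valuations. When objects are gross substitutes, it also ends at the Vickrey–Clarke–Groves (VCG) payments, which makes sincere bidding an equilibrium. They also show, with two objects, that one bidder who views the objects as complements can put VCG payments out of reach of every ascending auction.

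Complements, however, are the main reason for pricing bundles at all. An impossibility theorem about exact VCG payments does not tell a seller who faces complements what she can achieve. It leaves open that some other payment rule supports sincere bidding at a small loss of efficiency. We determine the worst-case loss, up to a subpolynomial factor, and then give a way to avoid most of it.

### The Cost of Ascending Prices

We consider auctions in which prices are non-negative and never fall, the empty bundle is free, and each bidder ends by buying a bundle she demands. We first require sincere bidding to be an ex post equilibrium, even if the auctioneer's random draws are known.

Let $\nu=\min\{n,\sqrt m\}$. Theorem 1 shows that the best fraction of the efficient surplus that such an auction can guarantee lies between
$$\frac1{256\,\nu}\qquad\text{and}\qquad\frac{2^{O(\sqrt{\log\nu})}}{\nu}.$$
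The lower estimate is attained by two simple devices: an English auction for all objects as one lot, and a uniform posted price per object. Our contribution is the upper estimate. It places no limit on computation or communication, and it holds even when valuations are independent draws from known distributions.

It is also robust. Theorem 2 allows final discounts, subsidies, participation fees, and approximate incentives, and bounds the surplus in terms of their size. For instance, the right to forgive 99 percent of every price leaves the exponent unchanged.

### Concealed Randomization

Suppose instead that sincere bidding need only maximize a bidder's expected payoff, for every profile of her rivals' valuations. The expectation is over draws that the auctioneer conceals.

Our auction for this case applies the primal-dual price increase to each bidder a uniformly random number of times. It then sells the revenue-maximizing assignment at current prices. From a bidder's viewpoint, this amounts to a menu that she cannot influence, together with a random fee. After a correction for very high values, we obtain an expected fraction $1/(6\sqrt{\min\{n,m\}})$ of the efficient surplus (Theorem 3). If each bidder first declares one number, her value for all the objects, a refinement obtains $\Omega(1/\log^2n)$ (Theorem 4).

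| Valuations | Requirement | Guaranteed fraction | Source |
|---|---|---|---|
| Gross substitutes | IC | $1$ | de Vries et al. (2007) |
| General | Sincere bidding assumed | $1$ | de Vries et al. (2007) |
| General | IC, unlimited discounts | $1$ | Mishra and Parkes (2007) |
| One known bundle each | Randomized clock auction | $\Theta(\log\log n/\log n)$ | Afshinmehr et al. (2026) |
| General | IC, with or without declarations | $\nu^{-1+o(1)}$ | Theorem 1 |
| General | IC in expectation | $\Omega(1/\sqrt n)$ | Theorem 3 |
| General | IC in expectation, with declarations | $\Omega(1/\log^2 n)$ | Theorem 4 |

Table 1: Efficiency of ascending auctions. IC stands for incentive compatible.

Earlier negative results for package auctions mostly concern exact outcomes or restricted prices. Gul and Stacchetti (2000) rule out ascending VCG auctions with anonymous additive prices. Lamy (2012) rules out VCG payments for a class of auctions with discounts. Blumrosen and Nisan (2010) prove severe efficiency losses when prices are additive or anonymous. Their bounds make no use of incentives, and they disappear under personalized bundle prices. On the positive side, Ausubel (2006), Mishra and Parkes (2007), and Lahaie and Lubin (2025) recover VCG payments by separating payments from final prices.

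The closest quantitative result is that of Afshinmehr et al. (2026) for the clock auctions of Milgrom and Segal (2020). There each bidder has one private number, and the loss is at most logarithmic. Theorem 1 shows that it becomes polynomial when bidders choose among bundles.

Polynomial losses are also known under stronger incentive requirements. Ron (2024) proves them for deterministic obviously strategy-proof mechanisms. Dobzinski, Ron, and Vondrák (2022) and Qiu (2026) prove them for deterministic dominant-strategy mechanisms with limited communication. Those results do not cover our class, which includes the fully efficient primal-dual auction on the gross substitutes domain.

Section 2 gives the model, Section 3 proves the impossibility results, and Section 4 constructs the new auctions.

## 2 The Model

There is a set $N$ of $n$ bidders and a set $G$ of $m$ objects. Bidder $j$ has a non-decreasing valuation $v_j:2^G\to\mathbb N_0$ with $v_j(\emptyset)=0$, and her payoff is her value minus her payment. Write $H_j=v_j(G)$.

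An assignment $\mu$ is a list of disjoint bundles, one for each bidder. The efficient surplus is $V(N)=\max_\mu\sum_jv_j(\mu_j)$, and $V(M)$ is the same quantity for a coalition $M\subseteq N$. Logarithms are to base 2.

At prices $p_j:2^G\to\mathbb R$, bidder $j$'s *surplus* is $\max_S[v_j(S)-p_j(S)]$. She *demands* the bundles that attain this maximum.

**Definition 1** An *ascending auction* proceeds in rounds. In each round it posts prices $p_j$ to every bidder $j$, who reports all bundles she demands. The prices, the decision to stop, and the final assignment $\mu$ are functions of the reports received so far. Under sincere reports the auction stops after finitely many rounds, and:

1. prices are non-negative, and $p_j(\emptyset)=0$;
2. no price ever decreases;
3. each bidder $j$ demands $\mu_j$ in the last round and pays its price.

In an auction *with declarations*, each bidder also reports $H_j$ before the first round.

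This is a version in rounds of the definition in de Vries et al. (2007), who work with continuous price paths. We make explicit that prices cannot anticipate later reports, and we impose condition 1. Their auction has both properties, and Section 3.5 explains why condition 1 is needed.

Let $\mu_j(v)$ and $q_j(v)$ denote $j$'s bundle and payment under sincere bidding at the profile $v$. The realized surplus is $W(v)=\sum_jv_j(\mu_j(v))$.

**Definition 2** An auction is *incentive compatible* on a product domain of valuations if, for all $v$, $j$, and $v'_j$ in that domain,
$$v_j(\mu_j(v))-q_j(v)\ \ge\ v_j(\mu_j(v'_j,v_{-j}))-q_j(v'_j,v_{-j}).\tag{1}$$
A *randomized* auction is a lottery over auctions. It is *incentive compatible* if each auction in the lottery is. It is *incentive compatible in expectation* if (1) holds after averaging over the lottery.

Inequality (1) considers only deviations that imitate another valuation. It is therefore necessary for sincere bidding to be an ex post equilibrium, whatever activity rules are imposed.

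A randomized auction *guarantees* a fraction $\alpha$ if $\mathbb E\,W(v)\ge\alpha V(N)$ at every profile. Let $\alpha(n,m)$ be the supremum of the fractions guaranteed by incentive compatible randomized ascending auctions on the domain of all valuations.

**Theorem 1** *Let $\nu=\min\{n,\sqrt m\}$. Whether or not declarations are allowed,*
$$\frac1{256\,\nu}\ \le\ \alpha(n,m)\ \le\ \frac{2^{7\sqrt{\log\nu}+10}}{\nu}.$$

Our constructions use the price adjustment of de Vries et al. (2007). A *step* for bidder $j$ adds one to the price of every bundle she currently demands. For an integer $z\ge0$, write
$$v_j^z(S)=\max\{v_j(S)-z,\,0\}.$$

**Lemma 1** *Starting from zero prices, after $h\le H_j$ steps bidder $j$'s prices are $v_j^z$, where $z=H_j-h$. Her surplus is $z$, and she demands exactly the bundles with $v_j(S)\ge z$.*

**Proof** At prices $v_j^z$, the payoff from $S$ is $\min\{v_j(S),z\}$. This gives the statements about surplus and demand. Since values are integers, a step turns $v_j^z$ into $v_j^{z-1}$. The initial prices are $v_j^{H_j}=0$. ∎

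To *exhaust* a bidder is to give her steps until she demands the empty set. Her prices then equal her valuation, so the auctioneer has learned it.

The *single-lot auction* gives simultaneous steps to all bidders with positive surplus until at most one such bidder remains. It sells $G$ to that bidder or, if there is none, to the lowest-indexed bidder among those exhausted last. This is the second-price auction of $G$. It is incentive compatible and yields $\max_jH_j\ge V(N)/n$.

## 3 The Limits of Ascending Auctions

We prove the upper bound for a larger class of procedures. Fix integers $\rho\ge1$ and $b\ge0$.

**Definition 3** A *$(\rho,b)$-auction* runs in rounds as in Definition 1, possibly with declarations. Prices never decrease, and each bidder receives a bundle she demands in the last round. Payments may be any functions of the reports, subject to the following conditions.

1. No price is below $-b$.
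2. Under sincere bidding, $p_j(\mu_j)/\rho-b\le q_j\le v_j(\mu_j)+b$, where $p_j$ denotes the final prices.
3. No inequality (1) is violated by more than $b$.

The parameter $\rho$ permits proportional discounts. The parameter $b$ permits subsidies, fees, and imperfect incentives. An incentive compatible ascending auction is a $(1,0)$-auction.

**Theorem 2** *Let $n\ge4\rho$ and $\Lambda=2^{\sqrt{\log n\,\log(4\rho)}}$. There is a market with $n$ bidders, at most $n^22^{7\sqrt{\log n}+11}$ objects, and independent valuations of finite support with the following property. For every $(\rho,b)$-auction on the product of these supports, with probability at least $1-1/n$,*
$$n\le V(N)\le3n\qquad\text{and}\qquad W\le6(1+b)\Lambda^2 .$$

The idea is easiest to see when $\rho=1$ and $b=0$. To learn which bundles are worth 1 to a bidder, the auctioneer must bring her surplus down to 1. By then, each bundle she values at 4 costs at least 3. If one of those bundles could have been won by claiming a value of 1, she would have gained by making that claim.

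So before exploring a bidder's low values, the auctioneer must know that none of her better bundles can turn out to be cheap. When the better bundles are scattered at random, this is possible only if few candidates remain. But a short list of candidates, drawn up before the other bidders have been explored, is unlikely to suit many of them.

### 3.1 The Market

We need many assignments, any two of which conflict completely. Such families are known as qualitatively independent partitions (see Gargano, Körner, and Vaccaro, 1993). They were used for auctions by Nisan (2002) and Blumrosen and Nisan (2010).

A random family of the size we need would use roughly $n^3$ objects. To come close to $n^2$, we use the lattice spheres of Behrend (1946), which Alon, Efremenko, and Sudakov (2017) apply to a related problem of testing equality.

**Lemma 2** *For $n\ge4$ there are a set $G$ with $|G|\le n^22^{7\sqrt{\log n}+11}$, an index set $A$ with $|A|=n^{4n+1}$, and bundles $S_j^a$ $(j\in N,\ a\in A)$ of equal size, such that for $i\ne j$,*
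$$S_i^a\cap S_j^{a'}=\emptyset\iff a=a'.$$

**Proof** Identify the bidders with distinct elements of a vector space $F$ over the two-element field, where $n\le|F|<2n$. Put $g=\lceil\sqrt{\log n}\,\rceil\ge2$, $B=2^g$, $d=g+4$, and $X=\{1,\dots,B\}^d$.

Squared norms on $X$ take at most $dB^2$ values. Some sphere about the origin therefore contains at least $B^{d-2}/d\ge n4^g/(g+4)\ge2n$ points of $X$. Choose distinct points $y_\delta$, $\delta\in F$, among them.

Let $Y=X-X$ and $G=Y\times F$. For $a\subseteq X$, define
$$\varphi_a(u)=\sum_{\delta:\ u+y_\delta\in a}\delta\quad(u\in Y),\qquad S_j^a=\{(u,\ j+\varphi_a(u)):u\in Y\}.$$
All these bundles have size $|Y|$, and for fixed $a$ they are disjoint.

Now let $a\ne a'$ and $i\neq j$, and put $\delta=i+j$. Choose $x$ in the symmetric difference of $a$ and $a'$ to minimize $\langle x,y_\delta\rangle$, and let $u=x-y_\delta$. For $\delta'\ne\delta$ we have $\langle y_{\delta'},y_\delta\rangle<\langle y_\delta,y_\delta\rangle$, so $u+y_{\delta'}$ is outside the symmetric difference. Hence $\varphi_a(u)+\varphi_{a'}(u)=i+j$, and $S_i^a$ meets $S_j^{a'}$.

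Since $|X|\ge n16^g\ge(4n+1)\log n$, we may let $A$ consist of $n^{4n+1}$ subsets of $X$. Finally, $|G|\le2n\cdot2^{(g+1)(g+4)}$ and $(g+1)(g+4)\le\log n+7\sqrt{\log n}+10$. ∎

Call the elements of $A$ *plans*. Set
$$R=4\rho,\qquad T=\Big\lfloor\sqrt{\log n/\log R}\Big\rfloor,\qquad s=\lfloor2\Lambda\rfloor .$$
Then $1\le T\le n-2$, $\ 4\le R\le R^T\le\Lambda$, $\ s\ge2R$, and $s^{T+1}\ge\Lambda^{T+1}\ge n$. Let $x_0=e_0=1$, and for $t\ge1$ let
$$x_t=(1+b)R^t,\qquad e_t=(1+b)s^t .$$
Put $\theta_t=n^{-4e_t}$ for $t\ge0$, and note that $\sum_t\theta_t\le1/2$. The values satisfy
$$x_{t+1}>(\rho+1)x_t+(3\rho+1)b\qquad(t\ge0).\tag{2}$$
For $t=0$ this follows from $x_1=4\rho+4\rho b$. For $t\ge1$ we have $x_t>4b$, so the right side is less than $3\rho x_t$.

Independently for every bidder $j$ and plan $a$, draw a number $\xi_j(a)$. It equals $x_t$ with probability $\theta_t$, for $t=0,\dots,T$, and is zero otherwise. Define
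$$v_j(S)=\max\{\xi_j(a):S_j^a\subseteq S\},$$
where the maximum over no plans is zero. By Lemma 2, a bidder's bundles $S_j^a$ are distinct and of equal size, so $v_j(S_j^a)=\xi_j(a)$. Until the end of the proof of Theorem 2, all profiles belong to the support of this distribution.

Bidder $j$'s *layer $t$* is the set of plans with $\xi_j(a)=x_t$. In an assignment $\mu$, she *wins $a$ at level $t$* if $S_j^a\subseteq\mu_j$ and $v_j(\mu_j)=\xi_j(a)=x_t$. Every bidder who obtains positive value wins some plan. By Lemma 2, *in every assignment, all such bidders win a common plan*. In particular, $V(N)=\max_a\sum_j\xi_j(a)$.

**Lemma 3** *With probability at least $1-2n^{-2}$, we have $n\le V(N)\le3n$.*

**Proof** A given plan lies in layer 0 of every bidder with probability $n^{-4n}$. The probability that no plan does so is at most $e^{-n}\le n^{-2}$.

For $t\ge1$, the probability that some plan lies in layer $t$ of at least $2n/e_t$ bidders is at most
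$$|A|\,(n\theta_t)^{\lceil2n/e_t\rceil}\le n^{4n+1}n^{-6n}.$$
These probabilities sum to at most $n^{-2}$. If none of these events occurs, then $V(N)\le n+2n\sum_{t\ge1}(R/s)^t\le3n$. ∎

### 3.2 What an Auction Learns

Fix a $(\rho,b)$-auction. We simulate it by a procedure that reads each bidder's layers from the top down, as they become necessary.

The *state* of the procedure is a vector $\kappa\in\{0,\dots,T+1\}^N$. It records that the layers $t\ge\kappa_j$ of bidder $j$ have been read. Initially every $\kappa_j$ equals $T+1$. When $\kappa_j=t+1$, the procedure knows which bundles $j$ values above $x_t$, and it knows their values.

To simulate a declaration, read the bidder's layers until a non-empty one is found or none remains.

To simulate a round with prices $p$, treat the bidders in a fixed order. For bidder $j$, repeat the following as long as $\kappa_j>0$, writing $t=\kappa_j-1$.

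- If some bundle of value above $x_t$ has payoff above $x_t+b$, stop.
- Otherwise, read her layer $t$.

A bundle of value at most $x_t$ has payoff at most $x_t+b$. When the loop ends, therefore, the layers already read determine $j$'s report.

Write $v'\sim_\kappa v$ if, for each $j$, the two profiles have the same layers $t\ge\kappa_j$.

**Lemma 4** *The procedure has the following properties.*

*(a) If at $v$ it reads layer $t$ of bidder $i$ while in state $\kappa$, then it does the same at every $v'\sim_\kappa v$.*

*(b) If it reads layer $t$ of bidder $i$, then her surplus at the final prices is at most $x_t+b$.*

*(c) If bidder $i$ receives a bundle of value $x_t$, then it reads her layer $t$.*

**Proof** Part (a) holds because each action is determined by the layers read earlier.

For (b), suppose the layer is read during a round. Then no bundle has payoff above $x_t+b$ in that round, and her surplus cannot rise later. If it is read for a declaration, then $H_i\le x_t$, which gives the same bound.

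For (c), her surplus in the last round is $x_t-p_i(\mu_i)\le x_t+b$. The loop in that round cannot stop while $\kappa_i>t$. ∎

### 3.3 Incentives

Consider a bidder $i$ and a state $\kappa$ with $\kappa_i=t+1\le T$. Let $\kappa^+$ be obtained from $\kappa$ by replacing $\kappa_i$ with $t+2$. Define the set of *candidates*
$$C_{i,\kappa}(v)=\{a\in A:\ i\text{ wins $a$ at level $t$ at some profile }v'\sim_{\kappa^+}v\}.$$
This set depends only on the $\sim_{\kappa^+}$ class of $v$. In particular, it does not depend on layer $t+1$ of bidder $i$. When $\kappa_i=T+1$, set $C_{i,\kappa}(v)=A$.

The next lemma is the only place where incentives are used. Comparing a bidder with a type who values the same bundle more highly is a familiar device. Dobzinski, Ron, and Vondrák (2022) and Qiu (2026) use it for dominant-strategy mechanisms.

**Lemma 5** *Let $t<T$. If at $v$ the procedure reads layer $t$ of bidder $i$ while in state $\kappa$, then $C_{i,\kappa}(v)$ is disjoint from her layer $t+1$.*

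**Proof** Suppose $a$ lies in both sets. Choose $v'\sim_{\kappa^+}v$ at which $i$ wins $a$ at level $t$. Her payment $q'$ at $v'$ is at most $x_t+b$.

Consider the profile $v''=(v_i,v'_{-i})$, and let $S$ and $q$ be her bundle and payment there. By imitating $v'_i$, she could obtain a superset of $S_i^a$ for the payment $q'$. Therefore
$$v_i(S)-q\ \ge\ x_{t+1}-q'-b.\tag{3}$$

First suppose that $v_i(S)>x_{t+1}$. The valuations $v_i$ and $v'_i$ have the same layers above $t+1$, so $v'_i(S)=v_i(S)$. The incentive constraint of $v'_i$ and inequality (3) give
$$x_t-q'\ \ge\ v_i(S)-q-b\ \ge\ x_{t+1}-q'-2b.$$
This contradicts (2).

Now suppose that $v_i(S)\le x_{t+1}$. Since $v''\sim_\kappa v$, Lemma 4(a) shows that her layer $t$ is read at $v''$. By Lemma 4(b), the final price of $S$ is at least $v_i(S)-x_t-b$. The lower bound on payments gives
$$v_i(S)-q\ \le\ \Big(1-\frac1\rho\Big)x_{t+1}+\frac{x_t+b}\rho+b.$$
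By (3), the left side is at least $x_{t+1}-x_t-2b$. Rearranging yields $x_{t+1}\le(\rho+1)x_t+(3\rho+1)b$, which again contradicts (2). ∎

A large set is unlikely to avoid a random layer, so the candidates must be few.

**Lemma 6** *With probability at least $1-n^{-2}$, the following holds. Whenever the procedure reads a layer $t$ of a bidder $i$ while in state $\kappa$,*
$$|C_{i,\kappa}(v)|\le n^2/\theta_{t+1}.\tag{4}$$

**Proof** For $t=T$, inequality (4) follows from $e_{T+1}\ge n$.

Otherwise fix $i$ and $\kappa$ with $\kappa_i=t+1$, whether or not the procedure reaches this state. Condition on the $\sim_{\kappa^+}$ class of $v$, which fixes $C_{i,\kappa}(v)$. No candidate belongs to a layer of $i$ above $t+1$. The candidates therefore belong to her layer $t+1$ independently, each with probability at least $\theta_{t+1}$. Hence the probability that (4) fails and no candidate lies in that layer is at most $e^{-n^2}$.

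There are at most $n(T+2)^n\le n^{n+1}$ pairs $(i,\kappa)$, and $n^{n+1}e^{-n^2}\le n^{-2}$ for $n\ge4$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2** Put $k_t=2e_{t+1}/e_t+3$. For a bidder $i$ and a level $t$, let $E_{i,t}$ be the event that all of the following occur:

- the procedure reads layer $t$ of $i$, say while in state $\kappa$;
- inequality (4) holds;
- some plan in $C_{i,\kappa}(v)$ lies in layer $t$ of at least $k_t$ bidders $j$ with $\kappa_j>t$.

By Lemma 4(a), the profiles at which this layer is read are partitioned into $\sim_\kappa$ classes, where $\kappa$ is the state in which the reading occurs. Condition on one such class. The candidate set is then fixed. A given plan lies in layer $t$ of the bidders with $\kappa_j>t$ independently, each with probability at most $2\theta_t$. Since $2n\theta_t\le n^{-2e_t}$,
$$\Pr(E_{i,t})\le\frac{n^2}{\theta_{t+1}}(2n\theta_t)^{k_t}\le n^{2+4e_{t+1}-2e_tk_t}=n^{2-6e_t}\le n^{-4}.$$
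There are at most $n^2$ pairs $(i,t)$. So with probability at least $1-4n^{-2}\ge1-1/n$, no $E_{i,t}$ occurs and the conclusions of Lemmas 3 and 6 hold.

Consider such a profile with $W>0$, and let $a$ be the plan won by all bidders who obtain positive value. Let $K_t$ be the set of those who win it at level $t$, and suppose $K_t$ is non-empty. By Lemma 4(c), layer $t$ of each member is read. Let $i$ be the first member for whom this happens, and let $\kappa$ be the state at that moment.

Every $j\in K_t$ has $\kappa_j>t$. Also $a\in C_{i,\kappa}(v)$, as $v$ itself shows. Since $E_{i,t}$ does not occur, $|K_t|\le k_t-1$. Therefore
$$W\le\sum_{t=0}^T(k_t-1)x_t\le(2s+2)(1+b)\sum_{t=0}^TR^t\le(4\Lambda+2)(1+b)\tfrac43\Lambda\le6(1+b)\Lambda^2.\qquad∎$$

### 3.4 The Best Guarantee

**Proof of Theorem 1** *Upper bound.* Let $n'=\lfloor\nu\,2^{-4\sqrt{\log\nu}-6}\rfloor$. If $n'<4$, the claimed bound exceeds one.

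Otherwise, the market of Theorem 2 with $n'$ bidders, $\rho=1$, and $b=0$ has at most $\nu^2\le m$ objects. Complete it with worthless objects and bidders whose values are zero. In this market $\Lambda^2\le2^{3\sqrt{\log\nu}}$.

Apply Theorem 2 to each auction in the lottery, and average. There is a profile with $V(N)\ge n'$ at which $W\le6\Lambda^2$ with probability at least $1-1/n'$ over the lottery. At that profile,
$$\frac{\mathbb E\,W}{V(N)}\le\frac{6\Lambda^2+1}{n'}\le\frac{2^{7\sqrt{\log\nu}+10}}\nu.$$

*Lower bound.* The single-lot auction guarantees $1/n$. For the bound in $m$, we put the mechanism of Dobzinski, Nisan, and Schapira (2012) into ascending form.

With probability $1/2$, run the single-lot auction. Otherwise place each bidder in a sample $M$ independently with probability $1/2$. Exhaust the sampled bidders, who receive nothing, and set $\lambda=V(M)/(8m)$.

Approach the other bidders in a fixed order. Raise the current bidder's prices to $\lambda|S|$, and keep raising the prices of bundles that contain sold objects until she demands none of them. Give her a demanded bundle and freeze her prices. No bidder can affect the menu from which she buys, so the auction is incentive compatible.

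Write $V=V(N)$, and suppose $V>0$. If some $H_j\ge V/(8\sqrt m)$, the single-lot auction suffices. Otherwise fix an efficient assignment $\mu^*$. The sum $\sum_{j\in M}v_j(\mu^*_j)$ has mean $V/2$ and variance at most $V^2/32$. By Chebyshev's inequality it lies in $[V/4,3V/4]$ with probability at least $1/2$. In that event $V/(32m)\le\lambda\le V/(8m)$, and there are two cases.

If at least $\sqrt m/2$ objects are sold, revenue is at least $V/(64\sqrt m)$. If fewer are sold, the bidders who find part of $\mu_j^*$ unavailable account for at most $V/16$ of the efficient surplus. The other unsampled bidders then have total payoff at least $V/4-V/16-\lambda m\ge V/16$.

In both cases $W\ge V/(64\sqrt m)$. Thus $\mathbb E\,W\ge V/(256\sqrt m)$. ∎

### 3.5 The Role of the Assumptions

Without incentive compatibility, the primal-dual auction is efficient. Full efficiency also returns if any one of our restrictions on money is removed.

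*Discounts.* Mishra and Parkes (2007) implement the VCG outcome using unlimited discounts. Theorem 2 shows that even approximate efficiency requires nearly total discounts. We have $\Lambda^2=n^{2\sqrt{\log(4\rho)/\log n}}$. So with $b=0$, guaranteeing a constant fraction for all numbers of objects requires $\rho\ge n^{1/4-o(1)}$.

*Negative prices.* Suppose all prices may start at $-b$, where $b\ge\max_jH_j$. Steps lead to the prices $v_j-b$, which reveal $v_j$. The auctioneer can then compute each VCG payoff $z_j\le H_j$ and raise prices to $v_j^{z_j}$. This implements the VCG outcome. Thus $b$ of order $V(N)$ suffices, while Theorem 2 shows that $b=V(N)n^{-\epsilon}$ does not, for any fixed $\epsilon>0$ and $\rho$.

*Costly exit.* Suppose the price of the empty set may rise. Write $\ell_j(S)=H_j-v_j(S)$, and give all bidders simultaneous steps. After $h$ steps, the auctioneer knows $\ell_j(S)$ whenever it is at most $h$. Stop at the first $h$ for which some assignment has $\sum_j\ell_j(\mu_j)\le h$. This assignment is efficient. Bidder $j$ pays $\sum_{i\ne j}\ell_i(\mu_i)$, which is a Groves payment, so (1) holds.

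## 4 Auctions with Concealed Randomization

Lemma 5 uses the incentive constraint separately for each realization of the lottery. If it need hold only on average, a bidder who overpays in one realization can be compensated in another.

**Theorem 3** *For all $n$ and $m$, there is a randomized ascending auction without declarations that is incentive compatible in expectation and guarantees the fraction $1/(6\sqrt{\min\{n,m\}})$.*

**Theorem 4** *For all $n$ and $m$, there is a randomized ascending auction with declarations that is incentive compatible in expectation and guarantees the fraction $1/(24\lceil\log4n\rceil^2)$.*

Both auctions change prices only by steps. Suppose a bidder is consulted only when her own prices change, observes nothing else, and must report consistently with some valuation. Then all she ever learns is that another step has been taken. Any strategy under which she eventually demands the empty set amounts to imitating a valuation chosen in advance, so Definition 2 covers it.

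### 4.1 Prices as Bids

We treat the prices $v_j^z$ as sealed bids. These are the profit-target bids of Bernheim and Whinston (1986) and Ausubel and Milgrom (2002), with targets chosen at random by the auctioneer. Babaioff, Kleinberg, and Slivkins (2015) also obtain incentive compatibility in expectation by shrinking bids at random. Their method pays rebates, which are unavailable here.

To break ties, fix distinct numbers $\varepsilon(\mu)\in[0,1)$, one for each assignment, that increase whenever an object is added to an assignment. Given integer bids $w_j$, the *best assignment* is the unique maximizer of $\sum_jw_j(\mu_j)-\varepsilon(\mu)$. It also maximizes $\sum_jw_j(\mu_j)$, and it gives nothing to a bidder whose bid is zero.

**Lemma 7** *Fix the bids of all bidders other than $i$. They determine integers $c(S)\ge1$, for $S\ne\emptyset$, with the following property. Suppose $i$ bids $v_i^z$, and let*
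$$\pi=\max_{S\ne\emptyset}[v_i(S)-c(S)].$$
*Then the best assignment gives her a non-empty bundle if and only if $z\le\pi$. In that case her bundle $S$ attains this maximum, does not depend on $z$, and has $v_i^z(S)=c(S)+\pi-z$.*

**Proof** Let $Q(S)$ be the maximum of $\sum_{j\ne i}w_j(\mu_j)-\varepsilon(\mu)$ over assignments with $\mu_i=S$. Put $\gamma(S)=Q(\emptyset)-Q(S)$. Bidder $i$ receives the unique maximizer of $v_i^z-\gamma$.

For $S\ne\emptyset$, the choice of $\varepsilon$ makes $\gamma(S)$ positive and non-integer. Let $c(S)=\lceil\gamma(S)\rceil$. Then $v_i^z(S)-\gamma(S)$ is positive exactly when $v_i(S)-z\ge c(S)$, and it is negative otherwise. This proves the first claim.

If $z\le\pi$, her bundle is the unique maximizer of $v_i-\gamma$ over non-empty sets. It therefore also maximizes $\lfloor v_i-\gamma\rfloor=v_i-c$. The remaining claims follow. ∎

We call $c$ the bidder's *menu*. At prices $p_i=v_i^z$, her *margin* is $\max_{S\ne\emptyset}[p_i(S)-c(S)]$, which the auctioneer can compute. The margin equals $\pi-z$ when $z\le\pi$, and is negative otherwise. When it is non-negative, she demands the bundle $S$ of Lemma 7, and its price is $c(S)$ plus the margin. To *serve* her is to sell her this bundle. Bidders who are not served are exhausted and receive nothing.

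An *offer* $(c,f)$ is the right to buy any one non-empty bundle $S$ for $c(S)+f$, or to leave. It is optimal to accept exactly when $f\le\pi$, and then to buy the bundle of Lemma 7.

We verify incentives through the following observation. Fix $v_{-i}$ and a lottery over offers, possibly including no offer. Suppose that for every $v_i$, the distribution of $i$'s bundle and her expected payment are those of an optimal response to this lottery. Then (1) holds in expectation, because imitating another valuation only reproduces some feasible response to the same offers.

Rank the bidders by decreasing $H_j$, breaking ties by index, and let $H=\max_jH_j$. Fix an efficient assignment $\mu^*$ and put $v_j^*=v_j(\mu_j^*)$. In the efficiency estimates we assume $H>0$.

### 4.2 Demand Reports Only

The auction chooses among three branches with equal probability.

**Branch 1.**

1. Place each bidder in a sample $M$ independently with probability $1/2$. Exhaust the sample and let $\Delta=\max_{j\in M}H_j$. If $M$ is empty or $\Delta=0$, sell nothing.
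2. For each $j\notin M$, draw $h_j$ independently and uniformly from $\{1,\dots,\Delta\}$. Give her $h_j$ steps, stopping early if she is exhausted.
3. If all $h_j$ steps were taken, her bid is her current price function. All other bids are zero.
4. Serve the bidders who receive non-empty bundles in the best assignment.

**Branch 2.**

1. Choose $k\in\{1,\dots,n-1\}$ with probability $k2^{-k-1}$. These probabilities sum to less than one. With the remaining probability, sell nothing.
2. Give simultaneous steps to the bidders with positive surplus until at most $k$ remain. Let $\Delta$ be the number of steps taken. If $\Delta=0$, sell nothing.
3. Choose a bidder $i$ uniformly from the $k$ highest ranked, and exhaust all others. Let $M$ contain the bidder of rank $k+1$ and, independently with probability $1/2$, each bidder ranked below her.
4. Simulate the bids of $i$'s rivals in Branch 1 with sample $M$, and compute her menu $c$. Draw $f$ uniformly from $\{0,\dots,\Delta-1\}$.
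5. If her margin is already at least $f$, sell nothing. Otherwise continue her steps until her margin equals $f$ or she is exhausted. Serve her if her margin equals $f$.

**Branch 3.** Run the single-lot auction.

Step 2 of Branch 2 reveals every $H_j$ that is at most $\Delta$. It therefore identifies the set of the $k$ highest-ranked bidders and the bidder of rank $k+1$. The latter has $H_j=\Delta$, so $\Delta=\max_{j\in M}H_j$ in both branches.

**Proof of Theorem 3** Branch 3 is incentive compatible. We show that the sales in Branches 1 and 2 together reproduce the following lottery for bidder $i$. Each sample $M\not\ni i$ with $\Delta>0$ has probability $2^{-n}/3$. Given $M$, the menu $c$ comes from her rivals' bids in Branch 1, and the fee $f$ is independent and uniform on $\{0,\dots,\Delta-1\}$. This lottery does not depend on $v_i$.

Fix $M$ and $c$, and let $h_0=H_i-\pi\ge1$. Her margin equals $f\ge0$ after exactly $h_0+f$ steps. That many steps can be taken if and only if $f\le\pi$.

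In Branch 1, therefore, she is served at fee $f$ with conditional probability $1/\Delta$, for each $0\le f\le\pi$ with $h_0+f\le\Delta$. All these fees lie in $\{0,\dots,\Delta-1\}$. The missing sales are those with $f\le\min\{\pi,\Delta-1\}$ and $h_0+f>\Delta$. They require $H_i>\Delta$, so they arise only if $i$ outranks every member of $M$.

Let $(i,M)$ be such a pair, and let $k+1$ be the highest rank in $M$. Branch 2 selects this pair with probability
$$k2^{-k-1}\cdot\frac1k\cdot2^{-(n-k-1)}=2^{-n}.$$
It generates the same distribution of $c$ as Branch 1. Bidder $i$ enters step 5 having had $\Delta$ steps, so she is served exactly when $f\le\pi$ and $h_0+f>\Delta$. Thus Branch 2 supplies precisely the missing sales, and the auction is incentive compatible in expectation.

For efficiency, consider any bidder $j$ other than the highest ranked. With probability $1/4$ in Branch 1, the highest-ranked bidder is sampled and $j$ is not. Then $\Delta=H$, and $j$ bids $v_j^z$ with probability $1/H$ for each $z=0,\dots,H_j-1$. Her expected bid for $\mu_j^*$ in Branch 1 is therefore at least $(v^*_j)^2/(8H)$.

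The realized surplus is at least the revenue, which is at least the sum of the bids for $\mu^*$. Branch 3 yields $H$, and the highest-ranked bidder has $(v_j^*)^2/(8H)\le H/2$. Hence
$$\mathbb E\,W\ \ge\ \frac13\Big(\frac H2+\frac1{8H}\sum_{j\in N}(v_j^*)^2\Big)\ \ge\ \frac16\Big(\sum_{j\in N}(v_j^*)^2\Big)^{1/2}.$$
At most $\min\{n,m\}$ of the $v_j^*$ are positive. The Cauchy–Schwarz inequality completes the proof. ∎

### 4.3 Declarations

Without declarations, the auctioneer knows how many steps a bidder has had but not how much surplus she has left. A declaration lets him stop at a chosen surplus. He can then spread the stopping points over a logarithmic scale.

Let $L=2\lceil\log4n\rceil$. Measure money, and the size of a step, in units of $1/(2^LL!)$, so that all amounts below are integers. For a scale $\Delta>0$ and $l=1,\dots,L$, define
$$f_l=2^{\,l-1-L}\Delta,\qquad\bar f_l=\frac{f_1+\dots+f_l}{l}.$$
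The *grid* at scale $\Delta$ consists of the $L^2$ points $f_l(1+r/L)$, with $1\le l\le L$ and $0\le r<L$.

After the declarations, the auction chooses among three branches with equal probability. In the first two, it sells nothing if the scale is zero.

**Branch 1.**

1. Use the scale $\Delta=H$. For each bidder $j$, draw $z_j$ independently and uniformly from the grid. Give her $\max\{H_j-z_j,0\}$ steps, so that her prices are $v_j^{z_j}$.
2. Compute the best assignment for these bids.
3. Consider each bidder $i$, other than the highest ranked, who is assigned a non-empty bundle. Her $\pi$ is $z_i$ plus her margin. Suppose $z_i$ is the largest grid point not exceeding $\pi$, and let $l$ satisfy $f_l\le z_i<2f_l$. Then, with probability $l/L$, continue her steps until her margin is $\bar f_l$ and serve her. Serve nobody else.

The menus in step 3 are those determined by the bids in step 1.

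**Branch 2.** Let $i$ be the highest-ranked bidder, and exhaust all others. Simulate their bids as in Branch 1, at scale $\Delta=\max_{j\ne i}H_j$, and compute her menu. Select each of the fees $f_1,\dots,f_L$ with probability $1/L^3$, and otherwise sell nothing. Give her steps until her margin equals the selected fee or she is exhausted. Serve her if her margin equals that fee.

**Branch 3.** Run the single-lot auction.

**Proof of Theorem 4** We first check that step 3 is feasible. Since $\pi<H_i\le\Delta=2f_L$, the largest grid point $z_i\le\pi$ satisfies
$$\pi-z_i<\frac{f_l}L\le\bar f_l\le f_l\le\pi .$$
The margin can therefore be raised to $\bar f_l$ without making the bidder's surplus negative.

For incentives, consider the following lottery for bidder $i$. Her menu comes from her rivals' random bids at scale $\max_{j\ne i}H_j$. Each of the $L$ fees at that scale is offered with probability $1/L^3$. This lottery does not depend on $v_i$.

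If $i$ is highest ranked, Branch 2 implements the lottery directly, and Branch 1 gives her nothing.

Otherwise, Branch 2 gives her nothing, and Branch 1 uses the correct scale. Fix her menu. If $\pi<f_1$, she is not served, and she would also refuse every fee. If $f_l\le\pi<2f_l$, she is served with probability $(1/L^2)(l/L)=l/L^3$ and pays $c(S)+\bar f_l$. Under the lottery she would accept exactly the fees $f_1,\dots,f_l$. This gives the same bundle, the same probability of purchase, and the same expected payment.

The two branches are equally likely, and Branch 3 is incentive compatible. So the auction is incentive compatible in expectation.

For efficiency, consider Branch 1. Half of the grid points lie below $2^{-L/2}H\le H/(4n)$. The expected sum of the bids for $\mu^*$ is therefore at least $V(N)/2-H/8$. The same bound holds for the expected value of the best assignment. The highest-ranked bidder accounts for at most $H$ of that value.

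Now fix the menu of any other bidder. If $\pi<f_1$, she is assigned nothing. If $f_l\le\pi<2f_l$, she is assigned her bundle with probability at most $l/L$, and is served with probability $l/L^3$. Branch 1 thus yields expected surplus at least $(V(N)/2-9H/8)/L^2$. Adding Branch 3,
$$\mathbb E\,W\ \ge\ \frac13\Big(H+\frac{V(N)/2-9H/8}{L^2}\Big)\ \ge\ \frac{V(N)}{6L^2}.\qquad∎$$

## 5 Conclusion

With general valuations, the failure of ascending auctions to reach VCG payments reflects a much larger limitation. If prices are non-negative, exit is free, winners pay their final prices, and sincere bidding is an ex post equilibrium for every random draw, then the best guarantee is $\min\{n,\sqrt m\}^{-1+o(1)}$. Concealed randomization breaks this bound in $n$ while keeping prices as actual payments. With one declared number per bidder, it reduces the loss to a factor $O(\log^2 n)$.

The impossibility results are asymptotic, and they use valuations with strong complementarities over exponentially many bundles. Some such structure is necessary. For independent submodular valuations, posted prices already obtain half of the expected efficient surplus (Feldman, Gravin, and Lucier, 2015). Our results also concern sincere ex post equilibria only. They do not address Bayesian equilibria, or equilibria in which bidders use their demands to send coded messages. The auctions of Section 4 solve assignment problems exactly, and we make no claim about their running time.

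The main question we leave open is whether demand reports alone permit a polylogarithmic loss when incentive compatibility is required only in expectation.
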